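\documentclass[10pt,preprint,authoryear]{elsarticle}
\usepackage{fullpage,amsmath,amssymb,amsthm,dsfont}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ind}{\mathds 1}
\newcommand{\naive}{{\textnormal{naive}}}
\newcommand{\wtd}{{\textnormal{wtd}}}
\newcommand{\wtdp}{{\textnormal{wtd+}}}
\newcommand{\iso}{{\textnormal{iso}}}

\begin{document}

\title{Testing with Monotone Noisy Proxies at Every Signal Strength:\\ Sharp Exponents for the Price of Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent
In a single-cell CRISPR screen, a perturbation acts in an unobserved subset of cells, and noisy proxies suggest which cells these are. Deutsch and Katsevich asked how to test for an effect when the accuracy of the proxies is unknown. We determine how close one test can come to an oracle that knows the whole data-generating distribution, uniformly over the effect size and the fraction of affected cells. We assume that the proxies and the outcome are independent given the latent state and, for power only, that each has a monotone likelihood ratio. The price of adaptation is the worst-case factor by which the best single test needs more information than the oracle. With $n$ cells and fixed error probabilities, the price has exact order $(\log n\log\log n)^{1/2}$ for one proxy and a normal outcome. For unknown outcome distributions, it is $(\log n)^{3/4+o(1)}$ with one proxy and $(\log n)^{1-o(1)}$ with any larger fixed number of proxies. The last two rates are attained by rank tests that use $n$ control cells, are valid in finite samples, and apply to counts. The last lower bound rests on Behrend's progression-free sets. In all three settings, the price is bounded when the common target for the two error probabilities is at most $1/n$. We also use miscalibrated proxies to disprove the conjecture that EM-refined weights dominate fixed weights.
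\end{abstract}

\maketitle

\section{Introduction}

\subsection{Problem setup}

A perturbation delivered in a single-cell CRISPR screen often fails to act in some of the cells that receive it. The affected cells are not recorded, but scores that point to them can be computed from other genes \citep{Papalexi,Jiang}. \citet{DK} isolated the resulting testing problem in a normal location model, and asked how to obtain a powerful test without knowing how good such a proxy is. We answer this question at every signal strength, taking as a benchmark the best test that could be designed if nothing were unknown.

We study the following extension of their model. Independently for the cells $i=1,\dots,n$,
\begin{equation}
Z_i\sim\textnormal{Ber}(\varphi);\qquad Y_i\mid Z_i\sim G_{Z_i};\qquad \gamma_{ir}\mid Z_i\sim F_{r,Z_i}\quad(r=1,\dots,d),
\label{eq:model}
\end{equation}
where the real-valued outcome $Y_i$ and proxies $\gamma_{i1},\dots,\gamma_{id}$ are mutually independent given the latent variable $Z_i$. We also observe the outcomes of $n$ control cells, drawn independently from $G_0$. An \emph{instance} is a choice of $\varphi\in(0,1]$ and of these distributions for which $g=dG_1/dG_0$ exists. The null hypothesis is $H_0:G_1=G_0$, and a test has level $\alpha$ if it rejects with probability at most $\alpha$ at every null instance of the model in question. The \emph{normal model} is the submodel $G_z=N(\mu z,1)$ with $\mu\ge0$. There $g$ equals $g_\mu(y)=e^{\mu y-\mu^2/2}$, and the controls are not needed.

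We call an instance \emph{monotone} if $g$ is nondecreasing and, for each $r$, $\Prob[Z=1\mid\gamma_r]$ is nondecreasing in $\gamma_r$. The first condition covers upward shifts in the normal, Poisson and fixed-dispersion negative binomial families, as well as mixtures of such shifts. The second allows a proxy to be useless, perfect or arbitrarily miscalibrated, provided that it does not point the wrong way. We use monotonicity only for power, never for validity.

In the normal model with one proxy $\gamma_i\in[0,1]$, \citet{DK} consider three basic tests. The tests $\phi_\naive$, $\phi_\wtd$ and $\phi_\wtdp$ compare $z_{1-\alpha}$ with, respectively,
\begin{equation}
\frac{\sum_iY_i}{\sqrt n},\qquad \frac{\sum_i\gamma_iY_i}{\sqrt{\sum_i\gamma_i^2}},\qquad \hat\mu\,\Big\{\sum_i\hat\gamma_i-\sum_i\hat\gamma_i(1-\hat\gamma_i)(Y_i-\hat\mu)^2\Big\}^{1/2}.
\label{eq:old}
\end{equation}
Here $\hat\mu$ maximizes the working likelihood $\prod_i(1-\gamma_i+\gamma_ig_\mu(Y_i))$, and $\hat\gamma_i=\gamma_ig_{\hat\mu}(Y_i)/(1-\gamma_i+\gamma_ig_{\hat\mu}(Y_i))$ are the EM-refined weights. They compute the local asymptotic power of these tests, use a positive control to choose between weighting and not weighting, and conjecture that $\phi_\wtdp$ dominates $\phi_\wtd$ at all signal strengths. We take up two questions that remain: (1) At a given instance, how many cells does the best possible test need? (2) How much more does a single test need if it must work at every monotone instance? Table~\ref{tab:summary} summarizes our answer to the second.

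\begin{table}[ht]
\centering
\caption{The price of adaptation over monotone instances, for fixed error probabilities and fixed $d$.}
\label{tab:summary}
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Outcome distributions}&\textbf{Proxies}&\textbf{Price}&\textbf{Result}\\
\hline
Normal, unknown $\mu$&$d=1$&of order $(\log n\log\log n)^{1/2}$&Theorem~\ref{thm:normal}\\
Unknown&$d=1$&$(\log n)^{3/4+o(1)}$&Theorem~\ref{thm:one}\\
Unknown&$d\ge2$&$(\log n)^{1-o(1)}$&Theorem~\ref{thm:many}\\
\hline
\end{tabular}
\end{table}

\subsection{Related work}

Without proxies, \eqref{eq:model} is the mixture detection problem of \citet{Ingster} and \citet{DJ}. \citet{CW} analyze it through the Hellinger distance, \citet{AW} and \citet{Stoepker} give distribution-free tests, and \citet{Kotekal} treats an example with binary side information. These works locate detection boundaries along prescribed sequences of alternatives. Our bounds instead hold uniformly over a nonparametric class, and they resolve the logarithmic factors that such boundaries do not see. \citet{Deb} study mixtures whose weight depends on a covariate, with a focus on estimation.

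Our closest technical predecessors concern Gaussian sequences and matrices. \citet{Wei} show that the squared testing radius for the monotone cone has order $\sqrt{\log n}$, which anticipates the exponent $1/2$. The additional iterated logarithm is of the kind found by \citet{Spokoiny}. The prior behind our exponent $3/4$ is an imbalanced planted submatrix. Submatrix detection was studied by \citet{BI}, and the imbalanced case was settled by \citet{KC}. Their upper bounds do not apply here, because our signal matrix is neither flat on its support nor of rank one. For the exponent $1$, we use the sets of \citet{Behrend} to cut a diagonal out of a product of three sets, an idea from fast matrix multiplication \citep{CoW,Blasiak}. We randomize that construction along a tree, in the spirit of the low-overlap priors of \citet{Maze}.

\section{Comparing the existing tests with an oracle}
\label{sec:oracle}

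In this section, we identify the quantity that governs the best achievable power, and show that the tests in~\eqref{eq:old} can fall far short of it. Throughout, we assume that $n$ exceeds an absolute constant and that $e^{-n}\le\alpha\le1/16$, and we write
\[
L=\log n,\qquad \lambda=\log\log n,\qquad \ell=\log(1/\alpha).
\]
The letters $c$ and $C$ denote positive absolute constants, and subscripts such as $C_d$ indicate dependence on a parameter. The proofs are in \ref{sec:proofs}.

Let $Q$ be the law of $(\gamma,Y)$ at a given instance, and let $P$ be its law when $G_1$ is replaced by $G_0$. With $\eta=\Prob[Z=1\mid\gamma_1,\dots,\gamma_d]$, we have $dQ/dP=1+\eta\,(g(Y)-1)$. Define the \emph{information per cell}
\begin{equation}
\Delta=\E_P\,\rho\big(\eta\,|g(Y)-1|\big),\qquad\text{where}\quad \rho(x)=\frac{x^2}{1+x}.
\label{eq:Delta}
\end{equation}
This is the squared Hellinger distance between $P$ and $Q$ up to constants, so the next result is a version of a classical fact \citep{LeCam}.

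\begin{proposition}
\label{prop:oracle}
Fix any instance with $\Delta\le1/2$. If some level-$\alpha$ test has power at least $1-\alpha$ at this instance, then $n\Delta\ge\ell/8$. Conversely, if $n\Delta\ge C\ell$, then a level-$\alpha$ test tailored to the instance has power at least $1-\alpha$.
\end{proposition}

An oracle therefore needs of order $\ell/\Delta$ cells. In the normal model, $\Delta\sim\mu^2\E[\eta^2]$ as $\mu\to0$, and $\E[\eta^2]/\varphi^2$ is the largest value that the Pitman efficiency of \citet{DK} can take after recalibrating the proxy. Unlike the Pitman efficiency, $\Delta$ remains meaningful for rare or strong responses.

Given a class of instances, consider the infimum of all $T$ for which one level-$\alpha$ test has power at least $1-\alpha$ at every instance in the class with $n\Delta\ge T$. We call this infimum, divided by $\ell$, the \emph{price of adaptation}. Up to constants, it is the worst-case factor by which the number of cells must grow because the instance is unknown. For the existing tests, the corresponding factor is at least polynomial in $n$.

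\begin{proposition}
\label{prop:old}
Consider the normal model with one proxy, and fix $\alpha$.
\begin{enumerate}
\item[(a)] Fix $n$ and an instance with $\mu>0$ and $\gamma\in(0,1]$, and replace $\gamma$ by $\varepsilon\gamma$. The power of $\phi_\wtd$ is unchanged and is at least $\alpha$, while the power of $\phi_\wtdp$ tends to zero as $\varepsilon\to0$.
\item[(b)] There are monotone instances with $n\Delta\ge cn^{1/3}$ at which each test in~\eqref{eq:old} has power at most $\alpha+o(1)$.
\end{enumerate}
\end{proposition}

Part (a) disproves the dominance conjecture as stated. It relies on miscalibration, and does not address the version restricted to calibrated proxies. At the instances of part (b), any rule that chooses between two of these tests, with or without a positive control, has power at most $2\alpha+o(1)$.

\section{Powerful testing at every signal strength}

We now turn to the best that one test can do. We treat one proxy with unknown outcome distributions in Section~\ref{sec:one}, several proxies in Section~\ref{sec:many}, and the normal model in Section~\ref{sec:normal}. A \emph{rank test} uses only the ranks of each proxy, the ranks of the pooled outcomes, and auxiliary randomness. All our lower bounds hold even for tests that know $G_0=N(0,1)$, so additional control outcomes cannot improve them.

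\subsection{One proxy and unknown outcome distributions}
\label{sec:one}

\begin{theorem}
\label{thm:one}
Consider model~\eqref{eq:model} with $d=1$.
\begin{enumerate}
\item[(a)] There is a level-$\alpha$ rank test with power at least $1-\alpha$ at every monotone instance satisfying
\[
n\Delta\ge C\big(\ell+\min\{L,\ L^{3/4}\ell^{1/4}\lambda^2\}\big).
\]
\item[(b)] Every level-$\alpha$ test has power at most $1/2$ at some monotone instance with $n\Delta\ge c\,(\ell+L^{3/4}\ell^{1/4})$.
\end{enumerate}
\end{theorem}

The theorem requires no smoothness, moment or tail conditions, and no lower bound on $\varphi$. To see where the exponent comes from, tabulate the cells by the dyadic quantiles of the proxy and of the outcome. The table has about $L$ rows and $L$ columns, and most of its standardized signal is comparable to a truncated nonnegative matrix of rank one. Suppose that this matrix has squared norm $T$. If it is concentrated on many fewer than $T$ rows and columns, a scan finds it. If it is spread over at least $T$ columns, then summing each row leaves a vector of length $L$ with squared norm at least of order $T^2/L$. A quadratic statistic detects this vector once $T^2/L$ exceeds $\sqrt L$, that is, once $T$ exceeds $L^{3/4}$. The lower bound uses signals that occupy about $L^{1/2}$ rows and $L^{3/4}$ columns.

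\subsection{Several proxies}
\label{sec:many}

A screen may supply several indicators of the same latent state. For example, a positive control gene is itself a second proxy.

\begin{theorem}
\label{thm:many}
Consider model~\eqref{eq:model}.
\begin{enumerate}
\item[(a)] For every $d\ge1$, there is a level-$\alpha$ rank test with power at least $1-\alpha$ at every monotone instance satisfying $n\Delta\ge C_d(\ell+L)$.
\item[(b)] Let $d\ge2$, $\varepsilon\in(0,1)$ and $n\ge C_\varepsilon$. Every level-$\alpha$ test has power at most $1/2$ at some monotone instance with $n\Delta\ge\max\{c\ell,L^{1-\varepsilon}\}$. For $d\ge3$, this holds even in the normal model.
\end{enumerate}
\end{theorem}

A second proxy cannot hurt, since a test may ignore it. The price rises because the oracle can gain more from it than any single test can. Repeating the heuristic of Section~\ref{sec:one} for a three-way table would suggest the exponent $7/8$, which is incorrect. The reason is that $\rho$ changes from quadratic to linear growth. This allows the information to concentrate on the entries of the table whose expected count is about one, and these lie on a plane $i+j+k=M$. A product of three sets of size $M^{1-\varepsilon}$ can meet this plane in a set of the same size with at most one point in each slice. Behrend's construction provides enough such sets to hide the signal.

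\subsection{The normal model}
\label{sec:normal}

In the original setting of \citet{DK}, we obtain the exact order of the price at every level.

\begin{theorem}
\label{thm:normal}
Consider the normal model with $d=1$ and unrestricted $\mu\ge0$, and let $T_*=\ell+\sqrt{L(\ell+\lambda)}$.
\begin{enumerate}
\item[(a)] There is a level-$\alpha$ test with power at least $1-\alpha$ at every monotone instance satisfying $n\Delta\ge CT_*$.
\item[(b)] Every level-$\alpha$ test has power at most $1/2$ at some monotone instance with $n\Delta\ge cT_*$.
\end{enumerate}
\end{theorem}

In each of the three theorems, the price is bounded when $\ell\ge L$. A stringent multiplicity correction thus absorbs the cost of not knowing the proxy accuracy. In the normal model, we can make this explicit with a simple repair of $\phi_\wtdp$, which maximizes the working likelihood over monotone recalibrations of the proxy as well as over $\mu$. Order the cells so that $\gamma_1\ge\dots\ge\gamma_n$, breaking ties by index, and define
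\[
\Lambda=\sup_{\mu\ge0}\ \max_{1\ge a_1\ge\dots\ge a_n\ge0}\ \prod_{i=1}^n\big(1-a_i+a_ig_\mu(Y_i)\big).
\]

\begin{proposition}
\label{prop:iso}
Consider the normal model with $d=1$. Let $H_n=\sum_{i\le n}1/i$, $N=\lceil\sqrt{2n\log(n/\alpha)}\,\rceil$ and
\[
x_\alpha=\tfrac18+\big(\sqrt{H_n}+\sqrt{\log(2N/\alpha)}\big)^2.
\]
Then $\phi_\iso=\ind(\log\Lambda\ge x_\alpha)$ has level $\alpha$. At every monotone instance and for every test $\phi$ of any level $\alpha'$,
\[
\E[\phi_\iso]\ge\E[\phi]-\alpha'e^{x_\alpha}.
\]
\end{proposition}

If $\ell/L\to\infty$, then $\alpha'=e^{-x_\alpha}/n$ equals $\alpha^{1+o(1)}$. At monotone instances of every signal strength, $\phi_\iso$ then dominates all tests of this smaller level, up to $1/n$ in power.

\section{Discussion}

Under conditional independence and monotonicity, both questions from the introduction have answers that hold at every signal strength. An oracle needs of order $\log(1/\alpha)/\Delta$ cells. A single test can match this up to a power of $\log n$, and the optimal exponent is $1/2$, $3/4$ or $1$ in the three settings of Table~\ref{tab:summary}. The ranks of the proxies suffice to attain these exponents, and no estimate of $\varphi$ or of the proxy accuracy is needed.

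Several questions remain. We have not determined the factors of order $(\log n)^{o(1)}$ in Theorems~\ref{thm:one} and~\ref{thm:many}, the exponent for two proxies in the normal model, or the dependence on a growing $d$. Our rank tests split the sample to simplify the proofs, and their constants are not optimized. We report no simulations and make no claim about performance at the sample sizes of current screens. The statistic $\Lambda$ is a natural starting point for such a study, because its null distribution does not depend on the proxies and can be simulated.

\appendix

\section{Proofs}
\label{sec:proofs}

We first collect the notation and facts that the proofs share. Supporting lemmas are stated where they are needed and proved in the last subsection. Theorem~\ref{thm:many} is proved before Theorem~\ref{thm:one}, which uses it.

\paragraph{The function $\rho$}
The function $\rho$ is increasing and convex on $[0,\infty)$. It lies between $\frac12\min(x,x^2)$ and $\min(x,x^2)$, and $\rho(ax)\ge a^2\rho(x)$ for $a\in[0,1]$. Moreover,
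\begin{equation}
\tfrac14\rho(|x|)\le(\sqrt{1+x}-1)^2\le2\rho(|x|)\qquad(x\ge-1).
\label{eq:hell}
\end{equation}
Since $\Delta\le2\varphi\le2$, the hypothesis of each upper bound forces $n/\ell$ to exceed any prescribed constant. When $n/\ell$ is smaller than this, we use the test that never rejects.

\paragraph{The rank scale}
Break ties with independent uniform variables. Let $U_r$ be the randomized upper-tail probability of $\gamma_r$ under its marginal law, and let $V$ be that of $Y$ under $G_0$. Under $P$, each of these variables is uniform, and $V$ is independent of $U=(U_1,\dots,U_d)$. Their values are unobserved, but their ranks are observed. We regard $\eta$ and $g$ as functions of $u$ and $v$.

One of the regions $\{g>1\}$ and $\{g<1\}$ contributes at least half of $\Delta$. In the first case put $b=g-1$. In the second, replace $V$ by $1-V$ and put $b=1-g$. Our rank tests try both orientations. In either case,
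\[
\frac{dQ}{dP}=1\pm\eta(u)b(v),\qquad \E_P\,\rho(\eta b_+)\ge\frac\Delta2,\qquad\int_0^1b=0,\qquad\int_0^1b_+\le1.
\]
At a monotone instance $b$ is nonincreasing, so $b(v)\le1/v$. Also, $v\mapsto\int_0^vb$ is concave and vanishes at $1$, and its maximum over $[0,v]$ is $\int_0^vb_+$. Hence
\begin{equation}
\int_0^vb\ \ge\ (1-v)\int_0^vb_+.
\label{eq:concave}
\end{equation}

\paragraph{Reference draws and pilot thresholds}
Each perturbed cell supplies a draw from $Q$. Combining the proxies of a fresh perturbed cell with the outcome of a fresh control supplies a draw from $P$. Under $H_0$ we have $P=Q$.

Let $m=\lfloor n/20\rfloor$, and set aside $m$ perturbed cells and $m$ controls as a pilot sample. Let $J$ be the largest integer with $m2^{-J}\ge40\log(16(d+2)/\alpha)$. Then $2\le J\le2L$ and $m2^{-J}\le C_d\ell$. For $1\le j\le J$, let $u_{r,j}$ be the $\lceil m2^{-j}\rceil$th smallest pilot value of $U_r$. Define $v_j$ in the same way from the pilot controls, in each orientation, and put $u_{r,0}=v_0=1$. This is an empirical version of the geometric partition of \citet{Birge}. By the binomial Chernoff bounds, a threshold with index $j$ falls outside $[\frac34,\frac54]\,2^{-j}$ with probability at most $2\exp(-m2^{-j}/40)$. Summing over $j$ and the $d+2$ sequences shows that, with probability at least $1-\alpha/4$,
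\begin{equation}
\tfrac34\,2^{-j}\le u_{r,j},\,v_j\le\tfrac54\,2^{-j}\qquad\text{for all $r$ and all $j\le J$}.
\label{eq:pilot}
\end{equation}
We condition on the pilot sample, and use~\eqref{eq:pilot} only in calculations of power.

\paragraph{Lower bounds}
Let $P_0$ be the null instance with independent uniform proxies and $G_0=N(0,1)$. Let $q$ and $q'$ be the densities relative to $P_0$ of two instances with this $G_0$, drawn independently from a prior. By the Cauchy--Schwarz inequality, the average power of a level-$\alpha$ test is at most
\begin{equation}
\sqrt{\alpha\,\Gamma},\qquad\text{where}\quad\Gamma=\E\exp\{n(\E_{P_0}[qq']-1)\}.
\label{eq:second}
\end{equation}
If $\Gamma\le e^{\ell/2}$, then the power is at most $\alpha^{1/4}\le1/2$ at some instance in the support of the prior. The single normal instance with $\varphi=1$ and $\mu^2=\ell/(4n)$ has $\Gamma\le e^{\ell/2}$. By~\eqref{eq:hell}, it also has $n\Delta\ge n(1-e^{-\mu^2/8})\ge c\ell$. This proves the term $c\ell$ in all three lower bounds.

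\subsection{Proof of Proposition~\ref{prop:oracle}}

By~\eqref{eq:hell}, the Hellinger affinity of $P$ and $Q$ is at least $1-\Delta$. The controls have the same law under both. Le Cam's inequality therefore gives $2\alpha\ge\frac12(1-\Delta)^{2n}\ge\frac12e^{-4n\Delta}$. Since $\alpha\le1/16$, we obtain $n\Delta\ge\ell/8$. For the converse, we use the following lemma.

\begin{lemma}
\label{lem:dict}
Let $\mathcal W$ be a finite set of functions with values in $[0,1]$, and write $\delta(w)=|\E_Qw-\E_Pw|$. There is a test, based only on the values of these functions at $m$ draws from each of $P$ and $Q$, that has level $\alpha/2$ whenever $P=Q$. It has power at least $1-\alpha/2$ if some $w\in\mathcal W$ satisfies
\[
\E_Pw^2\le\delta(w),\qquad\E_Qw^2\le2\delta(w),\qquad m\,\delta(w)\ge C(\ell+\log|\mathcal W|).
\]
\end{lemma}

Let $w^*=\min(1,\eta b_+)$. Every $w$ with $0\le w\le w^*$ has $\delta(w)=\E_P[w\eta b_+]$, and so satisfies the first two conditions. Since $\delta(w^*)\ge\E_P\,\rho(\eta b_+)\ge\Delta/2$, it suffices to take $\mathcal W=\{w^*\}$. \qed

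\subsection{Proof of Proposition~\ref{prop:old}}

(a) The weighted statistic is invariant to scaling. Given the proxies and latent variables, it is normal with unit variance and nonnegative mean. The estimate $\hat\mu$ is a weighted mean of the outcomes, so $|\hat\mu|\le\max_i|Y_i|$. Since $g_\mu(y)\le e^{y^2/2}$, we have $\hat\gamma_i\le\varepsilon e^{Y_i^2/2}/(1-\varepsilon)$. Rejection by $\phi_\wtdp$ therefore requires
\[
\frac{\varepsilon}{1-\varepsilon}\,\max_iY_i^2\,\sum_ie^{Y_i^2/2}>z_{1-\alpha}^2,
\]
and the probability of this event tends to zero with $\varepsilon$.

(b) Take $\mu=1$, $\varphi=n^{-2/3}$ and $\gamma=\varepsilon_n(1+Z)$. Then $\eta=Z$, so $n\Delta=cn^{1/3}$. Given the $Z_i$, the first two statistics in~\eqref{eq:old} are normal with unit variance and mean at most $2\sum_iZ_i/\sqrt n$, which tends to zero in probability. By (a), the power of $\phi_\wtdp$ tends to zero if $\varepsilon_n$ decreases fast enough. \qed

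\subsection{Proof of Theorem~\ref{thm:many}}

\subsubsection{Upper bound}

Let $f_0=\varphi/(1-\varphi)$, and let $f_r(u_r)\in[0,\infty]$ be the likelihood ratio of $F_{r,1}$ to $F_{r,0}$. When $\varphi=1$, take $f_0=\infty$ and $f_r=1$. Each $f_r$ is nonincreasing, and the posterior odds of $Z=1$ are $o=\prod_{r=0}^df_r$. Thus $\frac12\min(1,o)\le\eta\le\min(1,o)$.

Let $\mathcal D$ consist of $0$ and the powers of two in $[n^{-d-1},n^{d+1}]$. For each orientation, put in $\mathcal W$ the function $w_0=\ind(v\le v_J)$ and all functions
\[
w(u,v)=\min\Big\{1,\ \tfrac12\min\Big(1,\ \tilde f_0\prod_{r=1}^d\tilde f_r(u_r)\Big)\,\tilde b(v)\Big\}.
\]
Here $\tilde f_0\in\mathcal D$, and $\tilde f_r$ and $\tilde b$ are nonincreasing $\mathcal D$-valued functions that are constant on the left-open bins formed by the pilot thresholds. There are at most $2^{J+|\mathcal D|}$ choices for each function, so $\log|\mathcal W|\le C_dL$. The test of Lemma~\ref{lem:dict} is then a valid rank test.

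Given a monotone instance, choose $\tilde f_r$ and $\tilde b$ by evaluating $f_r$ and $b_+$ at the right endpoint of each bin and rounding down to $\mathcal D$. Round $f_0$ down in the same way. The resulting $w$ satisfies $w\le w^*$. Write $z=(u,v)$. By conditional independence, the measure $\eta b_+\,dP$ has the Lebesgue density
\[
\nu(z)=\varphi\,b_+(v)\prod_{r=1}^d\frac{\Prob[Z=1\mid U_r=u_r]}{\varphi},
\]
which is nonincreasing in every coordinate.

Call $z\in[0,1]^{d+1}$ \emph{regular} if all its coordinates exceed $5\cdot2^{-J}$ and all of $f_1(u_1),\dots,f_d(u_d),b(v)$ are at least $1/n$. For regular $z$, \eqref{eq:pilot} shows that the right endpoints of the bins containing $z/4$ are at most $z$ coordinatewise. We also have $f_0\ge\Delta/2\ge1/n$ and $b(v)\le n$. Each rounded factor at $z/4$ is therefore at least half of the true factor at $z$, unless some $\tilde f_r$ equals $\max\mathcal D$. In that case $\prod_{r=0}^d\tilde f_r\ge2^{-d-1}$. Either way, $w(z/4)\ge2^{-d-3}w^*(z)$. Consequently,
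\[
\delta(w)=\int w\nu\ \ge\ 4^{-d-1}\int_{[0,1]^{d+1}}w(z/4)\,\nu(z)\,dz\ \ge\ c_d\Big(\frac\Delta2-\int_{\text{not regular}}\nu\Big).
\]

Each set $\{u_r\le5\cdot2^{-J}\}$ has $\nu$-mass at most $5\cdot2^{-J}$. Each of the sets $\{f_r<1/n\}$ and $\{b<1/n\}$ has $\nu$-mass at most $1/n$. By monotonicity, \eqref{eq:concave} and~\eqref{eq:pilot}, the set $\{v\le5\cdot2^{-J}\}$ has $\nu$-mass at most $7\varphi\int_0^{v_J}b_+\le19\,\delta(w_0)$. Therefore
\[
\delta(w)\ge c_d\big(\Delta/2-C_d\ell/n-19\,\delta(w_0)\big).
\]
When $n\Delta/(\ell+L)$ is large enough, either $\delta(w)\ge c_d\Delta/4$ or $\delta(w_0)\ge\Delta/100$. In the second case $\delta(w_0)\ge v_J=\E_Pw_0^2$, and hence $\E_Qw_0^2\le2\delta(w_0)$. Lemma~\ref{lem:dict} applies in both cases. Including the failure of~\eqref{eq:pilot}, the Type-II error is at most $3\alpha/4$. \qed

\subsubsection{Lower bound}

The prior is built from a random tricolored sum-free set whose independent copies barely overlap.

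\begin{lemma}
\label{lem:behrend}
For every $\varepsilon\in(0,1)$ there is $\tau\in(0,1)$ with the following property. For every integer $M\ge C_\varepsilon$, there is a random set $\mathcal T\subset\{1,\dots,M\}^3$ with $c_\varepsilon M^{1-\varepsilon}\le|\mathcal T|\le M$ whose coordinate projections $S_1,S_2,S_3$ satisfy
\[
\mathcal T=\{(i,j,k)\in S_1\times S_2\times S_3:\ i+j+k=M\}.
\]
Moreover, $\E\exp(\tau|\mathcal T\cap\mathcal T'|)\le2$ for an independent copy $\mathcal T'$.
\end{lemma}

Apply the lemma with $\varepsilon/2$ and $M=\lfloor L/(20\lambda)\rfloor$. Put $R=n^{1/M}\ge L^{20}$ and $\kappa=\sqrt{\tau/3}$. For a triple $(i,j,k)$, let $s=i+j+k-M$. The box $B_{ijk}=[0,R^{-i}]\times[0,R^{-j}]\times[0,R^{-k}]$ has volume $R^{-s}/n$. Define
\[
\Xi=\kappa\sum_{(i,j,k)\in S_1\times S_2\times S_3}R^{3s/4}\,\ind_{B_{ijk}}.
\]
This function factorizes as $\Xi(x)=\varphi f_1(x_1)f_2(x_2)f_3(x_3)$, where $f_r$ is the nonincreasing density proportional to $\sum_{i\in S_r}R^{3i/4}\ind_{[0,R^{-i}]}$. Since $s\ge-M$, we have $\varphi=\int\Xi\le L^3n^{-3/4}\le1/2$. If $i_0=\min S_r$, the normalizing constant of $f_r$ is at most $2R^{-i_0/4}$. Hence $f_r\ge R^{i_0}/2\ge2$ on its support.

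For $d=2$, let $x$ be uniform on $[0,1]^3$ given $Z=0$, and let it have density $f_1f_2f_3$ given $Z=1$. Set $\gamma_r=1-x_r$ for $r=1,2$ and $Y=\Phi^{-1}(1-x_3)$. This is a monotone instance with density $q=1-\varphi+\Xi$ relative to $P_0$.

\paragraph{The instance is informative}
Let $A$ be the union of the boxes indexed by $\mathcal T$. Two distinct boxes with $s=0$ intersect in volume at most $1/(nR)$, so $A$ has volume at least $|\mathcal T|/(2n)$. The law $P$ associated with this instance has density $p=1-\varphi+\varphi f_1f_2$. On $A$ we have $\Xi\ge\kappa$ and $f_3\ge2$, so $q-p\ge\Xi/2$ and $q\le1+\Xi$. For large $n$,
\[
n\Delta\ge n\int_A\frac{(q-p)^2}{q}\ge\frac{\kappa^2|\mathcal T|}{16}\ge L^{1-\varepsilon}.
\]

\paragraph{The mixture is undetectable}
Split $\Xi=\Xi_-+\Xi_0+\Xi_+$ according to the sign of $s$. The function $R^{3s/4}\ind_{B_{ijk}}$ has integral $R^{-s/4}/n$ and $L^2$ norm $R^{s/4}/\sqrt n$. There are at most $L^3$ terms, so
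\[
n\int\Xi_+\le L^{-2},\qquad\sqrt n\,\|\Xi_-\|_2\le L^{-2},\qquad\sqrt n\,\|\Xi_0\|_2\le L.
\]
Put $\bar\Xi=\Xi_-+\Xi_0$ and $\bar q=1-\int\bar\Xi+\bar\Xi$. Replacing $q$ by $\bar q$ changes the power of any test by at most $n\int\Xi_+\le L^{-2}$. By Lemma~\ref{lem:behrend}, the terms of $\Xi_0$ are indexed exactly by $\mathcal T$. For two independent draws from the prior, it follows that
\[
n\big(\E_{P_0}[\bar q\bar q']-1\big)\le n\langle\bar\Xi,\bar\Xi'\rangle\le\kappa^2|\mathcal T\cap\mathcal T'|+L^2/R+3/L.
\]
Thus $\Gamma\le2+o(1)$ for the modified densities. By~\eqref{eq:second}, the average power under the original prior is at most $\sqrt{2\alpha}+o(1)\le1/2$.

\paragraph{The remaining cases}
For the normal model with $d=3$, use all three coordinates as proxies and take $\mu=1$. Then $q=1-\varphi+\Xi g_1$, and we put $\bar q=1-\int\bar\Xi+\bar\Xi g_1$. The bound in the last display is multiplied by $\E_{P_0}g_1^2=e<3$, so the choice of $\kappa$ again gives $\Gamma\le2+o(1)$. The set $A$ has probability at least $|\mathcal T|/(4n)$, and $\eta\ge\kappa/2$ on $A$. Hence $n\Delta\ge c\kappa^2|\mathcal T|\ge L^{1-\varepsilon}$ for large $n$. For larger $d$ in either model, append independent uniform proxies. \qed

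\subsection{Proof of Theorem~\ref{thm:one}}

\subsubsection{Upper bound}

If the minimum in the statement equals $L$, use Theorem~\ref{thm:many}(a). We may therefore assume that $\ell\le L$ and that
\begin{equation}
T:=n\Delta\ge C_3L^{3/4}\ell^{1/4}\lambda^2.
\label{eq:T}
\end{equation}
This implies $T\ge C_3\sqrt{L\ell}\,\lambda^2$ and $T^2/L\ge C_3^2\sqrt{L\ell}\,\lambda^4$. The constants $C_0,C_1,C_2,C_3$ are chosen in this order.

Take independent $\textnormal{Poisson}(m)$ numbers of draws from $Q$ and from $P$. For a region $A$, let $X_A$ be the square root of the first count in $A$ minus the square root of the second, and let $\theta_A=\E X_A$. Repeat with fresh cells to obtain an independent copy $X'_A$. If we run out of cells, the test accepts. This has probability at most $\Prob[\textnormal{Poisson}(4m)>19m]\le e^{-12m}\le\alpha/4$, so we may analyze the test with an unlimited supply.

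\begin{lemma}
\label{lem:quad}
\begin{enumerate}
\item[(a)] The mean $\theta_A$ has the sign of $Q(A)-P(A)$. With $p=mP(A)$ and $x=m|Q(A)-P(A)|$, we have $|\theta_A|\ge x/(2\sqrt{1+p+x})$.
\item[(b)] Let $X$, $X'$ and $\theta$ be the vectors indexed by a finite family of disjoint regions. Let $\Pi$ be an orthogonal projection of rank $r$, and let $t\ge1$. With probability at least $1-2e^{-t}$,
\[
\langle\Pi X,X'\rangle\ge\tfrac12\|\Pi\theta\|^2-C_0(\sqrt{rt}+t).
\]
If $\theta=0$, then $\langle\Pi X,X'\rangle\le C_0(\sqrt{rt}+t)$ with probability at least $1-e^{-t}$.
\end{enumerate}
\end{lemma}

\paragraph{Step 1: regions}
Write $u_j=u_{1,j}$ and $A_{jk}=(u_{j+1},u_j]\times(v_{k+1},v_k]$. Let
\[
\mathcal I=\{(j,k):1\le j,k<J,\ 2^{j+k}\le m\}.
\]
The \emph{strip} consists of the $O(L\lambda)$ pairs in $\mathcal I$ with $m2^{-j-k}\le L$, and the \emph{bulk} is the rest of $\mathcal I$. The \emph{edge} $\mathcal E$ is the part of $\{u>u_{J-1}\}$ not covered by the regions $A_{j-1,k-1}$ with $(j,k)\in\mathcal I$. Over $(u_{j+1},u_j]$, the edge is an interval $(0,v_{k(j)}]$ with $k(j)\ge1$, and either $k(j)=J-1$ or $2^{j+k(j)+2}>m$. On~\eqref{eq:pilot}, it follows that $mP(\mathcal E)\le C(J+m2^{-J})\le CL$.

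We partition the bulk into rectangles. It has the form $\{1\le j,k<J:j+k\le J'\}$ with $J'\le2L$. Writing $k'=J'+1-k$, the last condition becomes $j<k'$. Such a pair has a unique \emph{scale} $h\ge0$ and index $i\ge0$ with $\lfloor j/2^h\rfloor=2i$ and $\lfloor k'/2^h\rfloor=2i+1$. There are $O(\lambda)$ scales. The pairs at scale $h$ form at most $J'/2^h$ rectangles with sides at most $2^h$, and these rectangles have disjoint rows and disjoint columns.

\paragraph{Step 2: the test}
Following \citet{BHL}, we combine quadratic tests over a family of subspaces. Let $\mathcal D$ consist of $0$ and the powers of two in $[n^{-2},n^2]$. For each orientation, we use the following subspaces $S$.
\begin{enumerate}
\item[(i)] The single coordinate $X_{\mathcal E}$, treated on its own.
\item[(ii)] The vectors in $\mathbb R^{\mathcal I}$ supported on the strip.
\item[(iii)] For each $s\ge1$ and each pair $a,\beta\in\mathcal D^{J-1}$ with $s$ nonzero entries in total, the span of the vector with entries $\{m2^{-j-k}\rho(a_j\beta_k)\}^{1/2}$, $(j,k)\in\mathcal I$.
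\item[(iv)] For each scale $h$ and each $1\le k_0<J$, the vectors that are supported on the pairs at scale $h$ with $k\ge k_0$ and are constant along each row of this set. We also include the corresponding subspace for columns.
\end{enumerate}
Put $t_S=\ell+C_1s\lambda$ in (iii), and $t_S=\ell+C_1\lambda$ otherwise. There are at most $(2J|\mathcal D|)^s\le e^{Cs\lambda}$ subspaces in (iii) for each $s$, and $O(L\lambda)$ others. We can therefore choose $C_1$ so that $\sum_Se^{-t_S}\le\alpha/8$. Let $\zeta_S=C_0(\sqrt{t_S\dim S}+t_S)$, and reject if $\langle\Pi_SX,X'\rangle>\zeta_S$ for some $S$. By Lemma~\ref{lem:quad}, this is a level-$\alpha$ rank test.

To prove the power bound, it suffices to find, on~\eqref{eq:pilot}, a subspace with
\begin{equation}
\|\Pi_S\theta\|^2>4\zeta_S.
\label{eq:goal}
\end{equation}
The total Type-II error is then at most $3\alpha/4$. The statistics are unchanged when $X$ and $X'$ both change sign, so we may assume that $\theta_A$ has the sign of $\int_A\eta b$.

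\paragraph{Step 3: locating the information}
Let $a_j$ and $\beta_k$ be $\eta(u_j)$ and $b_+(v_k)$ rounded down to $\mathcal D$, and put
\[
e_{jk}=m2^{-j-k}\rho(a_j\beta_k),\qquad E=\sum_{\mathcal I}e_{jk},\qquad x_{\mathcal E}=m\int_{\mathcal E}\eta b.
\]
We split $m\iint\rho(\eta b_+)\ge cT$ into three parts. The region $\{u\le u_{J-1}\}$ contributes at most $mu_{J-1}\le C\ell$. By~\eqref{eq:concave} and $v_1\le5/8$, the edge contributes at most $\frac83x_{\mathcal E}$. On $A_{j-1,k-1}$, whose area is at most $7\cdot2^{-j-k}$, we have $\eta b_+\le\eta(u_j)b_+(v_k)$. This product is at most $4a_j\beta_k$ unless a factor was rounded to zero, in which case it is at most $2/n$. Hence
\[
cT\le C(\ell+x_{\mathcal E}+E),
\]
and so $x_{\mathcal E}\ge cT$ or $E\ge cT$. In the first case, Lemma~\ref{lem:quad}(a) gives $\theta_{\mathcal E}^2\ge c\min(T,T^2/L)$, and subspace (i) satisfies~\eqref{eq:goal}. From now on we assume that $E\ge cT$.

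Let $k_0$ be the first index $k\ge1$ with $b(v_k)>0$. Then $e_{jk}=0$ for $k<k_0$. For $k\ge k_0$, we have $\eta b\ge a_j\beta_k$ on $A_{jk}$. By~\eqref{eq:pilot}, $mP(A_{jk})\ge m2^{-j-k}/64\ge1/64$ on $\mathcal I$. Lemma~\ref{lem:quad}(a) now gives
\begin{equation}
\theta_{jk}\ge c\sqrt{e_{jk}}\qquad\text{for all }(j,k)\in\mathcal I\text{ with }k\ge k_0.
\label{eq:theta}
\end{equation}
If the strip carries at least $E/4$ of the sum $E$, then subspace (ii) has $\|\Pi_S\theta\|^2\ge cT$ and $\zeta_S\le C\sqrt{L\ell}\,\lambda$. Thus~\eqref{eq:goal} holds in this case too.

\paragraph{Step 4: concentrated signals}
Call a row or column of $(e_{jk})$ \emph{heavy} if its sum exceeds $C_2\lambda$, and \emph{light} otherwise. There are $s\le2E/(C_2\lambda)$ heavy rows and columns in total. Suppose that the pairs whose row and column are both heavy carry at least $E/4$. Set $a_j$ and $\beta_k$ to zero on the light rows and columns, and take the resulting subspace of type (iii). By~\eqref{eq:theta}, $\|\Pi_S\theta\|^2\ge cE$, while $\zeta_S\le2C_0(\ell+2C_1E/C_2)$. This gives~\eqref{eq:goal} once $C_2$ and $C_3$ are large.

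\paragraph{Step 5: spread signals}
In the remaining case, the bulk pairs in light columns, or those in light rows, carry at least $E/4$. We treat light columns; the other case is identical after exchanging rows and columns. At some scale $h$, these pairs carry at least $cE/\lambda$. Let $E_i$ be the part of this amount in the $i$th rectangle at that scale. Let $I_i$ be the set of rows of this rectangle, and let $K_i$ be the set of its light columns with $k\ge k_0$.

For $(j,k)\in I_i\times K_i$, we have $\rho(a_j\beta_k)\le C_2\lambda/L\le1/2$, and so $a_j\beta_k\le1$. With $x_j=\sqrt{m2^{-j}}\,a_j$ and $y_k=2^{-k/2}\beta_k$, this gives
\[
\tfrac12x_j^2y_k^2\le e_{jk}\le x_j^2y_k^2.
\]
Let $\sigma_i^2=\sum_{j\in I_i}x_j^2$. Since the columns in $K_i$ are light, $\sigma_i^2y_k^2\le2C_2\lambda$ for $k\in K_i$. Therefore
\[
E_i\le\sum_{k\in K_i}\sigma_i^2y_k^2\le\sqrt{2C_2\lambda}\;\sigma_i\sum_{k\in K_i}y_k.
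\]
Take the row subspace $S$ of type (iv) with parameters $h$ and $k_0$. By~\eqref{eq:theta}, $\theta$ is nonnegative on its support, and each row of this support has at most $2^h$ entries. Hence
\[
\|\Pi_S\theta\|^2\ge\frac{c}{2^h}\sum_i\sigma_i^2\Big(\sum_{k\in K_i}y_k\Big)^2\ge\frac{c}{2^hC_2\lambda}\sum_iE_i^2\ge\frac{c\,(\sum_iE_i)^2}{C_2\lambda J'}\ge\frac{cT^2}{C_2L\lambda^3}.
\]
The third inequality is Cauchy--Schwarz over at most $J'/2^h$ rectangles. By~\eqref{eq:T}, the right side is at least $cC_3^2\sqrt{L\ell}\,\lambda/C_2$. Since $\dim S\le J$, we have $\zeta_S\le C\sqrt{L\ell}\,\lambda$. So~\eqref{eq:goal} holds for large $C_3$. \qed

\subsubsection{Lower bound}

Let $M=\lfloor\frac18\log_2n\rfloor$. If $\ell>M$, the bound $c\ell$ suffices, so assume that $\ell\le M$. For $S\subset\{1,\dots,M\}$, define the nonincreasing function $f_S=\sum_{j\in S}2^j\ind_{(0,4^{-j}]}$ on $(0,1]$. It satisfies $0\le f_S\le2n^{1/8}$.

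\begin{lemma}
\label{lem:overlap}
We have $\int f_S^2\ge|S|$ and $\int(f_S-\int f_S)^2\ge\frac34|S|$. If $S$ and $S'$ are independent uniform subsets of size $s$, then $O=\langle f_S,f_{S'}\rangle$ satisfies $0\le O\le3s$ and
\[
\E e^{xO}\le\exp(6xs^2/M)\qquad(0\le x\le1/3).
\]
\end{lemma}

Let $s=\lfloor\sqrt{M\ell}/2\rfloor$, $r=\lfloor\sqrt{sM/2}\rfloor$ and $\kappa=(9sn)^{-1/4}$. Draw independent uniform subsets $S$ and $R$ of sizes $s$ and $r$, and set
\[
\eta=\kappa f_S,\qquad g=1+\kappa\Big(f_R-\int f_R\Big).
\]
Both $\eta$ and $|g-1|$ are at most $2n^{-1/8}\le1$. Take $U$ uniform and $Z\mid U\sim\textnormal{Ber}(\eta(U))$. Given $(U,Z)$, let $V$ have density $g$ if $Z=1$ and be uniform otherwise. Then $\gamma=1-U$ and $Y=\Phi^{-1}(1-V)$ form a monotone instance, and
\[
n\Delta\ge\tfrac12n\kappa^4\cdot s\cdot\tfrac34r=\frac r{24}\ge cL^{3/4}\ell^{1/4}.
\]
For two independent draws, put $O_1=\langle f_S,f_{S'}\rangle$ and $O_2=\langle f_R,f_{R'}\rangle$. Then $n(\E_{P_0}[qq']-1)\le O_1O_2/(9s)$. Since $O_1/(9s)\le1/3$, we can apply Lemma~\ref{lem:overlap} first to $O_2$ and then to $O_1$:
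\[
\Gamma\le\E\exp\Big(\frac{2r^2}{3sM}\,O_1\Big)\le\E e^{O_1/3}\le e^{2s^2/M}\le e^{\ell/2}.
\]
The result follows from~\eqref{eq:second}. \qed

\subsection{Proof of Theorem~\ref{thm:normal}}

We use the following consequence of Theorem 3.3 of \citet{Ming}. If $X_1,\dots,X_k$ are independent and nonnegative with mean one, then
\begin{equation}
\Prob\Big[\max_{0\le a\le1}\ \prod_{i=1}^k(1-a+aX_i)\ge x\Big]\le\frac1x\qquad(x>0).
\label{eq:ming}
\end{equation}
Write $\E_0$ for expectation under $Y\sim N(0,1)$, and let $D_\mu(a)=\E_0\,\rho(a|g_\mu(Y)-1|)$. Then $\Delta=\E D_\mu(\eta)$. The function $D_\mu$ is continuous, increasing and convex, with $D_\mu(a)\le2a$.

\subsubsection{Upper bound}

\paragraph{Step 1: a known shift}
Fix $\nu>0$ and $t\ge1$, and put $\zeta=\sqrt{Lt}+t$. We construct a test of level $2e^{-t}$ whose Type-II error is at most $3e^{-t}$ whenever $\mu\ge\nu$ and $n\E D_\nu(\eta)\ge C\zeta$.

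Sort the cells by decreasing proxy, so that $\eta_1\ge\dots\ge\eta_n$. For $0\le j\le\log_2n$, let $B_j$ be the set of integers in $(2^{j-1},2^j]$, and let $m_j=|B_j|$. Put $W_i=g_\nu(Y_i)-1$ and $h(x)=x/(1+|x|)$. Let $a_j^*$ be the largest $a\in(0,1]$ with $m_jD_\nu(a)\le8$. Define
\[
T_1=\sum_j\sum_{i\in B_j}h(a_j^*W_i),\qquad T_2=\sum_jS_j,\qquad S_j=\log\max_{0\le a\le1}\prod_{i\in B_j}(1+aW_i).
\]
We reject if $T_1$ or $T_2$ exceeds its null mean by more than $C'\zeta$. The terms of $T_1$ are bounded by one. Their null second moments sum to $O(L)$, because $(1+|x|)h(x)^2=xh(x)=\rho(|x|)$. By~\eqref{eq:ming}, the $S_j$ are nonnegative with null tails at most $e^{-x}$. Bernstein's inequalities for bounded and for subexponential variables give level $2e^{-t}$ for a suitable $C'$.

For power, put $a_j=\eta_{2^j}$ and $e_j=m_jD_\nu(a_j)$. By monotonicity, $\sum_iD_\nu(\eta_i)\le2\sum_je_j$. A Chernoff bound then shows that $\sum_je_j\ge n\E D_\nu(\eta)/4$ except with probability $e^{-t}$. Condition on proxies for which this holds. Both statistics are nondecreasing in every $Y_i$. The power can therefore only decrease if we lower $\mu$ to $\nu$, or lower $\eta_i$ on $B_j$ to $a_j$ or to $0$. Call a block \emph{weak} if $e_j\le8$, and \emph{strong} otherwise.

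Suppose that the weak blocks carry half of $\sum_je_j$. Use $a_j$ on these blocks and $0$ on the others. A weak block has $a_j\le a_j^*$, so by convexity it raises the mean of $T_1$ by
\[
m_ja_j\E_0[Wh(a_j^*W)]=m_j(a_j/a_j^*)D_\nu(a_j^*)\ge e_j.
\]
Its second moments sum to at most $m_j\E_0[(1+a_j^*|W|)h(a_j^*W)^2]\le8$. By Bernstein's inequality, $T_1$ rejects except with probability $e^{-t}$.

Otherwise, use $a_j$ on the strong blocks and $0$ on the others, and let $E$ be the sum of $e_j$ over the strong blocks. On a strong block, $S_j$ is at least the log likelihood ratio, so~\eqref{eq:hell} gives
\[
\E e^{-S_j/2}\le\big(\E_0\sqrt{1+a_jW}\big)^{m_j}\le e^{-e_j/8}.
\]
By Markov's inequality, these $S_j$ sum to at least $E/4-2t$ except with probability $e^{-t}$. Their null means are at most one each, and so sum to at most $E/8$. The other blocks fall short of their total null mean by at most $C\zeta$, except with probability $e^{-t}$. Outside these events, $T_2$ rejects.

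\paragraph{Step 2: a grid of shifts}
Use the values $\nu^2=4L(1+1/L)^{-i}$, $i\ge0$, that are at least $1/(2n)$. Their number is $K\le CL^2$. Run Step 1 for each with $t=\ell+\log(3K)$, and reject if any test rejects. The level is at most $\alpha$, and $\zeta\le CT_*$.

Since $\Delta\le e^{\mu^2}-1$, the hypothesis implies $\mu^2\ge1/n$. Let $\nu$ be the largest grid value not exceeding $\mu$. It remains to show that
\begin{equation}
D_\nu(a)\ge cD_\mu(a)-C/n\qquad(0\le a\le1).
\label{eq:grid}
\end{equation}
Suppose that $\nu^2=4L$. We may assume that $a\ge1/n$. The event $\{g_\nu\ge n^2\}$ has probability $1/2$ under $N(\nu,1)$, and on it $\rho(a(g_\nu-1))\ge ag_\nu/4$. Thus $D_\nu(a)\ge a/8\ge D_\mu(a)/16$.

Otherwise, $\mu<2\sqrt L$ and $\mu^2\le(1+1/L)\nu^2$. The quantity $D_\mu(a)$ is the integral of $\rho(a|e^x-1|)$ against the $N(-\mu^2/2,\mu^2)$ density. On $|x|\le3\mu\sqrt L$, the ratio of the density for $\nu$ to that for $\mu$ is at least $\exp\{-x^2(\nu^{-2}-\mu^{-2})/2\}\ge e^{-9/2}$. Elsewhere, we use $\rho(a|e^x-1|)\le1+e^x$ to bound the contribution by $2\Prob[|N(0,1)|>2\sqrt L]\le2/n$. This proves~\eqref{eq:grid}. \qed

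\subsubsection{Lower bound}

Take $M$ and $f_S$ as in Lemma~\ref{lem:overlap}, and again assume that $\ell\le M$. Let $K=\lfloor L^{1/4}\rfloor$ and $s=\lfloor\sqrt{M(\ell+\log K)/8}\rfloor$. Draw $\mu$ uniformly from $\{1,\dots,K\}$, and independently draw a uniform subset $S$ of size $s$. Use a uniform proxy with
\[
\eta=\{3n(e^{\mu^2}-1)\}^{-1/2}f_S\le2n^{-3/8}.
\]
We have $\rho(x)\ge x^2-x^3$ and $\E_0|g_\mu-1|^3\le2e^{3\mu^2}=n^{o(1)}$. Hence $n\Delta\ge s/6\ge cT_*$ for large $n$.

For two independent draws, $n(\E_{P_0}[qq']-1)=\omega O/3$, where $O=\langle f_S,f_{S'}\rangle$ and
\[
\omega=\frac{e^{\mu\mu'}-1}{\sqrt{(e^{\mu^2}-1)(e^{\mu'^2}-1)}}\le\min\big\{1,\,2e^{-(\mu-\mu')^2/2}\big\}.
\]
In particular, $\E\omega\le6/K$. Lemma~\ref{lem:overlap} and convexity in $\omega\in[0,1]$ give, for large $n$,
\[
\Gamma\le\E e^{2\omega s^2/M}\le1+\E[\omega]\,e^{2s^2/M}\le1+6K^{-3/4}e^{\ell/4}\le e^{\ell/2}.
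\]
The result follows from~\eqref{eq:second}. \qed

\subsection{Proof of Proposition~\ref{prop:iso}}

\begin{lemma}
\label{lem:iso}
Let $X_1,\dots,X_n$ be i.i.d.\ and nonnegative with mean one. Let $\Lambda_0$ be the maximum of $\prod_i(1-a_i+a_iX_i)$ over $1\ge a_1\ge\dots\ge a_n\ge0$. For $x>H_n$,
\[
\Prob[\log\Lambda_0\ge x]\le\exp\{-(\sqrt x-\sqrt{H_n})^2\}.
\]
\end{lemma}

Under the null, $\max_iY_i\le\sqrt{2\log(n/\alpha)}\le N/\sqrt n$ except with probability $\alpha/2$. On this event, every $g_\mu(Y_i)$ decreases for $\mu\ge N/\sqrt n$, so we may restrict $\mu$ to $[0,N/\sqrt n]$. For fixed $a$, the log likelihood ratio plus $n\mu^2/2$ equals $\sum_i\log\{(1-a_i)e^{\mu^2/2}+a_ie^{\mu Y_i}\}$, which is convex in $\mu$. Restricting $\mu$ to multiples of $1/\sqrt n$ therefore lowers $\log\Lambda$ by at most $1/8$. The value at $\mu=0$ is zero. Lemma~\ref{lem:iso} and a union bound over the other $N$ values give level $\alpha$.

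At a monotone instance, $\Lambda$ is at least the true likelihood ratio $dQ^n/dP^n$. This ratio is thus less than $e^{x_\alpha}$ wherever $\phi_\iso=0$. It follows that
\[
\E_Q[\phi]-\E_Q[\phi_\iso]\le\E_Q[\phi\,(1-\phi_\iso)]\le e^{x_\alpha}\E_P[\phi]\le\alpha'e^{x_\alpha},
\]
as claimed. \qed

\subsection{Proofs of supporting lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:dict}]
Let $D_i$ be the value of $w$ at the $i$th draw from $Q$ minus its value at the $i$th draw from $P$. Put $t=\log(4|\mathcal W|/\alpha)$, and reject if $(\sum_iD_i)^2>2t\sum_iD_i^2$ for some $w\in\mathcal W$. When $P=Q$, the $D_i$ are independent and symmetric. Hoeffding's inequality, applied conditionally on their absolute values, bounds the level by $2|\mathcal W|e^{-t}=\alpha/2$.

For the function in the statement, $|D_i|\le1$ and $\E D_i^2\le3\delta$, where $\delta=\delta(w)$. By Bernstein's inequality, $|\sum_iD_i|\ge m\delta/2$ and $\sum_iD_i^2\le4m\delta$ except with probability $2e^{-cm\delta}\le\alpha/2$. These bounds imply rejection once $m\delta>32t$.
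\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:behrend}]
\citet{Behrend} proved that $\{1,\dots,B\}$ contains a set $\mathcal A$ with $|\mathcal A|\ge Be^{-C\sqrt{\log B}}$ in which $x+y=2z$ implies $x=y=z$. Fix $B$ so large that $|\mathcal A|\ge(7B)^{1-\varepsilon}$. For $M\ge7B$, let $h$ be the largest integer with $(7B)^h\le M$.

To each word $p$ over $\mathcal A$ of length less than $h$, including the empty word, attach independent shifts $\sigma_p$ and $\xi_p$, uniform on $\{1,\dots,2B\}$. For $x\in\mathcal A^h$, write $x_{<l}$ for its first $l-1$ letters, and set
\[
i_x=\sum_{l=1}^h(x_l+\sigma_{x_{<l}})(7B)^{l-1},\qquad j_x=\sum_{l=1}^h(x_l+\xi_{x_{<l}})(7B)^{l-1},\qquad k_x=M-i_x-j_x.
\]
Let $\mathcal T=\{(i_x,j_x,k_x):x\in\mathcal A^h\}$. All digits of $i_x$ and $j_x$ in base $7B$ are at most $3B$. Adding two such numbers produces no carries, and so $k_x\ge1$. The word $x$ can be recovered from $i_x$ one letter at a time. Thus $|\mathcal T|=|\mathcal A|^h$, which lies between $(M/7B)^{1-\varepsilon}$ and $M$.

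Suppose that $i_x+j_y+k_z=M$, that is, $i_x+j_y=i_z+j_z$. If $x$, $y$ and $z$ share their first $l-1$ letters, then the shifts cancel in the $l$th digit. This leaves $x_l+y_l=2z_l$, so $x_l=y_l=z_l$. By induction $x=y=z$, which proves the displayed identity for $\mathcal T$.

Now take an independent copy, with primed shifts. Say that two words of length $l$ \emph{match} if the first, with the original shifts, and the second, with the primed shifts, produce the same first $l$ digits of both $i$ and $j$. Each word matches at most one word in the other copy. Let $N_l$ be the number of matching pairs, so that $N_0=1$ and $N_h=|\mathcal T\cap\mathcal T'|$. Condition on the shifts attached to words of length less than $l$. The numbers of matching extensions of the $N_l$ pairs are then independent copies of
\[
\Omega=\#\{(a,a')\in\mathcal A^2:\ a+\sigma=a'+\sigma',\ a+\xi=a'+\xi'\}.
\]
We have $\Omega\le B$ and $\E\Omega\le B^2/(2B)^2=1/4$. With $\tau=1/(2B)$, it follows that $\E e^{\tau\Omega}\le1+2\tau\E\Omega\le e^\tau$. Hence $\E e^{\tau N_{l+1}}\le\E e^{\tau N_l}$ for every $l$, and $\E e^{\tau N_h}\le e^\tau\le2$.
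\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:quad}]
Let $N\sim\textnormal{Poisson}(p)$. By Jensen's inequality,
\[
\frac{d}{dp}\,\E\sqrt N=\E\big[\sqrt{N+1}-\sqrt N\big]\ge\E\frac1{2\sqrt{N+1}}\ge\frac1{2\sqrt{1+p}}.
\]
Integrating between $mP(A)$ and $mQ(A)$ gives (a).

The Poisson Chernoff bounds and the inequality $x\log(x/p)-x+p\ge(\sqrt x-\sqrt p)^2$ give $\Prob[|\sqrt N-\sqrt p|\ge y]\le2e^{-y^2}$. The coordinates of $\xi=X-\theta$ and $\xi'=X'-\theta$ are therefore independent, centered and sub-Gaussian, with an absolute variance proxy $\sigma^2$. Write
\[
\langle\Pi X,X'\rangle=\|\Pi\theta\|^2+\langle\Pi\theta,\xi+\xi'\rangle+\langle\Pi\xi,\xi'\rangle.
\]
Except with probability $e^{-t}$, the middle term is at least $-2\sigma\sqrt t\,\|\Pi\theta\|\ge-\frac12\|\Pi\theta\|^2-2\sigma^2t$. For a standard normal vector $G$ and $s^2\sigma^4\le1/2$,
\[
\E e^{s\langle\Pi\xi,\xi'\rangle}\le\E e^{s^2\sigma^2\|\Pi\xi\|^2/2}=\E e^{s\sigma\langle\xi,\Pi G\rangle}\le\E e^{s^2\sigma^4\|\Pi G\|^2/2}\le e^{rs^2\sigma^4}.
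\]
By Markov's inequality, each tail of the last term beyond $C(\sqrt{rt}+t)$ has probability at most $e^{-t}$. This proves (b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:overlap}]
The summands with indices $j$ and $k$ have inner product $2^{-|j-k|}$ and covariance $2^{-|j-k|}-2^{-j-k}\ge0$. This gives the first two claims. It also gives $O=\sum_{i\in\mathbb Z}2^{-|i|}O_i$, where $O_i=|S\cap(S'+i)|\le s$ and the weights sum to $3$. Theorem 4 of \citet{Hoeffding} states that the mean of a continuous convex function of a sample sum is no larger without replacement than with replacement. Conditioning on $S'$, we obtain
\[
\E e^{3xO_i}\le\Big(1+\frac sM(e^{3x}-1)\Big)^s\le\exp(6xs^2/M)\qquad(0\le3x\le1).
\]
Jensen's inequality with the weights $2^{-|i|}/3$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:iso}]
We combine~\eqref{eq:ming} with the cyclic rotation argument of \citet{Spitzer} and \citet{Brunk}. To remove ties, take $\kappa>0$ and independent uniform variables $\xi_i$, and define
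\[
f_i(a)=\log(1-a+aX_i)+\kappa\{\xi_i\log a+(1-\xi_i)\log(1-a)\},\qquad0<a<1.
\]
Let $\Lambda_\kappa$ be the maximum of $\exp\sum_if_i(a_i)$ over nonincreasing sequences. Then $\Lambda_\kappa\uparrow\Lambda_0$ as $\kappa\downarrow0$.

For a nonempty index set $B$, the strictly concave function $\sum_{i\in B}f_i$ has a unique maximizer $a_B\in(0,1)$. Let $M_B$ be the exponential of its maximum. Fix $s\in(0,1)$. By~\eqref{eq:ming}, $\E M_B^s\le w:=1/(1-s)$. Since $f_i'(a)$ is strictly increasing in $\xi_i$, the law of $a_B$ has no atoms. Disjoint sets therefore have distinct maximizers almost surely. Consequently, $\sum_{i\in B'}f_i'(a_B)\ne0$ for every nonempty proper subset $B'$ of $B$.

The constrained maximizer is constant on consecutive blocks $B_1,\dots,B_r$, with strictly decreasing values. Perturbing a whole block shows that its value is $a_{B_l}$. Raising an initial segment of a block shows that all initial partial sums of $f_i'(a_{B_l})$ in that block are nonpositive. At most one cyclic rotation of a block has this property, since two such rotations would produce a nonempty proper subset with sum zero. Let $\nu_k(\cdot)=\E[M_B^s\ind(a_B\in\cdot)]$ for $|B|=k$. By independence and exchangeability,
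\[
\E\Lambda_\kappa^s\le\sum_{r}\ \sum_{k_1+\dots+k_r=n}\frac{(\nu_{k_1}\otimes\dots\otimes\nu_{k_r})\{a_1>\dots>a_r\}}{k_1\cdots k_r}\le\sum_r\frac{w^r}{r!}\sum_{k_1+\dots+k_r=n}\frac1{k_1\cdots k_r}.
\]
The second inequality holds because, after summing over the positive integers $k_1,\dots,k_r$, the measure is symmetric in its $r$ coordinates. The right side is the coefficient of $z^n$ in $(1-z)^{-w}$, namely $\prod_{i\le n}(1+(w-1)/i)$. Letting $\kappa\downarrow0$ gives
\[
\E\Lambda_0^s\le\exp\{sH_n/(1-s)\}.
\]
Markov's inequality with $s=1-\sqrt{H_n/x}$ yields the claim.
\end{proof}

\end{document}
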